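\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}

\begin{document}

\title{Spectral Coefficients at Kinks: Convergence Rates of the AN-SPS Method and the Price of Its Lower Safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the Barzilai--Borwein coefficient of a spectral subgradient method measures when the solution lies on a kink, and which rate it produces. We study the AN-SPS method of Krklec Jerinki\'c and Ostoji\'c on piecewise smooth, strongly convex problems. The answer depends discontinuously on the lower safeguard. Suppose that the safeguard is zero and that the steps carry a vanishing random perturbation. Then, on regular problems, the coefficient measures the curvature of a single smooth piece in at least half of the iterations, in every dimension, and the fraction one half is sharp. For almost all normalized $L_2$-regularized hinge loss problems, this yields the last-iterate rate $O(1/k)$ without using the strong convexity modulus. In contrast, for every positive safeguard there is an open set of hinge loss problems on which the coefficient equals the safeguard in all but an arbitrarily small fraction of the iterations, whatever the line search. The exponent of the rate is then essentially bounded by a multiple of the safeguard.
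\end{abstract}

\section{Introduction}\label{sec1}

{\bf The problem.} We study the finite sum problem
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the functions $f_i:\mathbb R^n\to\mathbb R$ are convex, $\Omega$ is closed and convex, and $f$ is strongly convex and piecewise smooth. The guiding example is the regularized hinge loss problem
\begin{equation}\label{hinge}
f_i(x)=\frac\mu2\|x\|^2+\max\{0,1-w_i^Tx\},\qquad
\Omega=\mathbb R^n\ \text{ or }\ \Omega=\{x:\|x\|^2\le 2/\mu\},
\end{equation}
where $w_i$ is an attribute vector multiplied by its label. This is the main test problem of \cite{sps,ansps}.

{\bf Spectral subgradient methods.} The Barzilai--Borwein (BB) quotients \cite{bb} estimate inverse curvature from two consecutive gradients. In the spectral projected gradient method \cite{spg} they are clipped to an interval $[\underline\zeta,\bar\zeta]\subset(0,\infty)$. The idea was carried over to subgradients in \cite{clr,lc} and to sample average approximations in \cite{sps}. The AN-SPS method \cite{ansps} adds a scaled direction, an adaptive sample size and a general nonmonotone line search over $[1/k,C_2/k]$. A different approach applies BB steps to the smooth Moreau envelope \cite{yw}.

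The experiments in \cite{sps} indicate that the spectral coefficient is useful. However, the proofs in \cite{sps,ansps}, including the conditional complexity bound of \cite{ansps}, use only the fact that it lies in $[\underline\zeta,\bar\zeta]$. They apply equally well to a constant coefficient. It is not clear that the quotient carries any information near a kink, where the steps tend to zero but the jumps of the subgradient do not. This leads to our question. \emph{How often does the spectral coefficient measure curvature, and which rate results?}

{\bf Known rates.} For $\mu$-strongly convex problems, subgradient steps tuned to $\mu$ give the rate $O(1/k)$ for averaged iterates \cite{lsb}; see \cite{pegasos} for the hinge loss. The last iterate can lose a logarithm when the dimension is unrestricted \cite{harvey}. Harmonic steps with too small a constant can be arbitrarily slow \cite[Section 2.1]{njls}. Other algorithms avoid the knowledge of $\mu$ by using function values and auxiliary subproblems. Among them are the bundle-level method of \cite{jtz}, which has optimal complexity, and the method of \cite{dj}, which is locally nearly linearly convergent on structured problems. Our subject is the spectral coefficient itself, and we do not claim a better oracle complexity than these methods. To our knowledge, no earlier result shows that a BB quotient of subgradients improves the rate on a problem with a kink at the solution, or that the safeguard can cancel the improvement.

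{\bf Contributions.} The results are the following.
\begin{itemize}
\item[i)] With $\underline\zeta=0$ and a vanishing random perturbation of the steps, the quotient measures the curvature of one smooth piece in a fraction at least $1/(2n+1)$ of the iterations. On regular problems the fraction is at least $1/2$, regardless of the dimension and of the number of kinks (Theorem \ref{tfreq}).
\item[ii)] We derive almost sure (a.s.) last-iterate rates (Theorem \ref{trate}). For \eqref{hinge} with almost all normalized data, the rate is $O(1/k)$ for every $\mu\ge1/\bar\zeta$, for all four spectral rules and all line search rules of \cite{ansps} (Theorem \ref{thinge}).
\item[iii)] For every $\underline\zeta>0$ and $\nu>0$ we construct an open set of regular hinge loss problems on which AN-SPS uses the coefficient $\underline\zeta$ in all but a fraction $\nu$ of the iterations. The error is then at least $k^{-2C_2\mu\underline\zeta-\nu}$, apart from explicitly described degenerate runs. The same problems show that the fraction $1/2$ in i) is sharp (Theorem \ref{tslow}).
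\end{itemize}

The mechanism is as follows. A step across a kink produces a tiny quotient. Without a safeguard, the next step is too short to reach another kink, so it acts as a finite difference probe of a single piece. The safeguard prevents this short step.

Random relaxation of gradient steps goes back at least to \cite{rs}. The splitting of the error into components normal and tangent to the kink is the $\mathcal{VU}$-decomposition of \cite{los}.

{\bf Paper organization.} Section \ref{sec2} states the algorithm, and Section \ref{sec3} analyzes it without the lower safeguard. Section \ref{sec4} treats hinge loss problems and the effect of the safeguard. Conclusions are drawn in Section \ref{sec5}, and auxiliary proofs are collected in the Appendix (Section \ref{sec6}).

{\bf Notation.} The norm is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $\mathbf 1$ is the vector of ones. The solution and the optimal value of \eqref{prob} are $x^*$ and $f^*$, and $e_k=x_k-x^*$. The average of the $f_i$ over a sample $\mathcal N_k$ of size $N_k$ is $f_{\mathcal N_k}$. The lower and upper densities of $A\subseteq\mathbb N$ are the lower and upper limits of $|A\cap[1,K]|/K$. Unless stated otherwise, the constants in $O(\cdot)$ and the meaning of ``large $k$'' may depend on the run.

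\section{The Method}\label{sec2}

We state AN-SPS with two additional options: the lower safeguard may be zero, and the step may be multiplied by a random factor that tends to one.

\medskip
\noindent{\bf Algorithm 1}
\begin{itemize}
\item[\bf S0] \emph{Initialization.} Take $x_0\in\Omega$, a sample $\mathcal N_0$, $m\in\mathbb N$, $C_2\ge1$, $\epsilon\in[0,1]$ and $0\le\underline\zeta\le\zeta_0\le\bar\zeta<\infty$ with $\zeta_0>0$. Fix $A_0=\{1\}$ and nonempty sets $A_k\subseteq[1/k,\min\{1,C_2/k\}]$, $k\ge 1$, with at most $m+1$ elements. Set $k=0$.
\item[\bf S1] \emph{Direction.} Take $g_k\in\partial f_{\mathcal N_k}(x_k)$ and $q_k=\max\{1,\|g_k\|\}$. Draw $\omega_k$ uniformly from $[1,1+\epsilon/\sqrt{k+1}]$, independently of the past.
\item[\bf S2] \emph{Step size.} Select $\alpha_k\in A_k$ and put $t_k=\alpha_k\omega_k\zeta_k/q_k$.
\item[\bf S3] \emph{Main update.} Put $z_{k+1}=x_k-t_kg_k$, $x_{k+1}=P_\Omega(z_{k+1})$ and $s_k=x_{k+1}-x_k$.
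\item[\bf S4] \emph{Spectral coefficient.} Take $\tilde g_k\in\partial f_{\mathcal N_k}(x_{k+1})$, compute $\lambda_k$ from $s_k$ and $y_k=\tilde g_k-g_k$, and put $\zeta_{k+1}=\min\{\bar\zeta,\max\{\underline\zeta,\lambda_k\}\}$.
\item[\bf S5] \emph{Sample size.} If $\|s_k\|<(N-N_k)/N$, take a sample with $N_{k+1}>N_k$. Otherwise keep the sample. Increase $k$ by one and return to S1.
\end{itemize}

The selection in Step S2 is arbitrary and may depend on $\omega_k$. Hence every line search of \cite{ansps} is covered, and AN-SPS corresponds to $\epsilon=0$ and $\underline\zeta>0$.

In Step S4 we use one of the four rules tested in \cite{ansps}. The rules BB1 and BB2 are
$$\lambda_k^{BB1}=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \lambda_k^{BB2}=\frac{s_k^Ty_k}{y_k^Ty_k}.$$
The rules ABB \cite{abb} and ABBmin \cite{abbmin} take $\lambda_k^{BB1}$ if $\lambda_k^{BB2}\ge0.8\lambda_k^{BB1}$. Otherwise ABB takes $\lambda_k^{BB2}$, while ABBmin takes the smallest of a fixed number of recent BB2 values, including the current one. If $s_k^Ty_k\le0$, all these quantities are set to $+\infty$.

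Thus $\zeta_k>0$ for all $k$. With $T=2C_2\bar\zeta$ we have
\begin{equation}\label{T}
0<t_k\le T/k,\qquad \|s_k\|\le t_k\|g_k\|\le T/k,\qquad k\ge1.
\end{equation}

\section{Convergence analysis}\label{sec3}

We first show that the quotient has two regimes, depending on whether the step changes the active piece. We then prove that, for $\underline\zeta=0$, several consecutive changes require an unlikely coincidence. This gives the frequency result in Theorem \ref{tfreq} and the rates in Theorem \ref{trate}.

\begin{assumption}\label{A1}
We have $f=\max_{1\le j\le M}\varphi_j$, where each $\varphi_j$ is $\mu$-strongly convex on $\mathbb R^n$ with an $L$-Lipschitz gradient. For every $x$, the gradients $\nabla\varphi_j(x)$ with $j\in J(x)=\{j:\varphi_j(x)=f(x)\}$ are distinct. For the full sample, the subgradient used at $x$ is $\nabla\varphi_{j(x)}(x)$, where $j(x)=\min J(x)$. If $L>\mu$, the spectral rule is BB2 or ABB.
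\end{assumption}

\begin{assumption}\label{A2}
For all $x\in\Omega$ and $g\in\partial f(x)$ there is $\tau>0$ such that $x-\tau g\in\operatorname{int}\Omega$.
\end{assumption}

The sum of a smooth strongly convex function with Lipschitz gradient and a finite convex polyhedral function has the structure required in A\ref{A1}, and curved kinks are also allowed. Assumption A\ref{A2} holds for $\Omega=\mathbb R^n$. We check both assumptions for \eqref{hinge} in Section \ref{sec4}.

By A\ref{A2}, if $g\in\partial f(x)$ and $g^T(x'-x)\ge0$ for all $x'\in\Omega$, then $g=0$. Hence $0\in\partial f(x^*)$. For the same reason, $s_k=0$ at the full sample implies $g_k=0$, and then the method stays at $x^*$. The theorems of this section are trivial for such runs, so we disregard them.

The first lemma follows the standard argument used in \cite{ansps}, and its proof is in the Appendix. We write $j_k=j(x_k)$.

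\begin{lemma}\label{lbasic}
Suppose that A\ref{A1} and A\ref{A2} hold. There are deterministic constants $k_0$ and $\bar G\ge1$ such that, for $k\ge k_0$, we have $N_k=N$, $\|g_k\|\le\bar G$ and
\begin{equation}\label{fejer}
\|e_{k+1}\|^2\le(1-2\mu t_k)\|e_k\|^2+T^2/k^2 .
\end{equation}
The iterates converge to a point $\bar x$, and $\bar x=x^*$ if $\sum_k t_k=\infty$. For large $k$ we have $j_k\in J(\bar x)$ and $x_{k+1}=z_{k+1}$.
\end{lemma}

We call iteration $k$ \emph{smooth} if $j_{k+1}=j_k$, and \emph{crossing} otherwise.

\begin{lemma}\label{ltwo}
Suppose that A\ref{A1} and A\ref{A2} hold. For every run there is a constant $C$ such that, for large $k$,
$$1/L\le\lambda_k\le1/\mu\ \text{ if $k$ is smooth},\qquad \lambda_k\le Ct_k\ \text{ if $k$ is crossing}.$$
\end{lemma}

\begin{proof}
If $k$ is smooth, then $y_k$ is a difference of gradients of one piece. Strong convexity and cocoercivity give $1/L\le\lambda_k^{BB2}\le\lambda_k^{BB1}\le1/\mu$. If $L=\mu$, the two quotients coincide, so ABBmin also returns this value.

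Let $k$ be crossing. The gradients of the pieces active at $\bar x$ are distinct, so $\|y_k\|$ is bounded away from zero for large $k$. Hence $\lambda_k^{BB2}\le\|s_k\|/\|y_k\|=O(t_k)$. The rules ABB and ABBmin never exceed $1.25\lambda_k^{BB2}$.

It remains to treat BB1 for $L=\mu$. In this case $\varphi_j(x)=\frac\mu2\|x-c_j\|^2+\text{const}$. Put $i=j_k$ and $j=j_{k+1}$. The function $\ell=\varphi_i-\varphi_j$ is affine, and $\ell(x_k)\ge0\ge\ell(x_{k+1})$. These values are not both zero, since otherwise the definition of $j(\cdot)$ would give $i\le j\le i$. For large $k$,
$$x_{k+1}=(1-\mu t_k)x_k+\mu t_kc_i,\qquad 0<\mu t_k<1,$$
and therefore $\ell(c_i)<0$. There are finitely many pairs $(i,j)$, so $\ell(c_i)\le-c$ for some $c>0$ independent of $k$. Since $y_k=\mu s_k-\nabla\ell$, we obtain
$$s_k^Ty_k\ge\ell(x_k)-\ell(x_{k+1})=\mu t_k\big(\ell(x_k)-\ell(c_i)\big)\ge\mu ct_k .$$
Thus $\lambda_k^{BB1}\le\bar G^2t_k/(\mu c)$.
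\end{proof}

Let $\mathcal L$ be the set of all differences $\varphi_i-\varphi_j$. We call iteration $k\ge k_0$ \emph{exceptional} if, for some $\ell\in\mathcal L$,
\begin{equation}\label{exc}
|g_k^T\nabla\ell(x_k)|\ge k^{-1/8}\quad\text{and}\quad|\ell(z_{k+1})|\le t_kk^{-7/8}.
\end{equation}
Such a step moves transversally to the surface $\{\ell=0\}$ and ends very close to it, relative to its own length. The next lemma is the only place in this section where randomness is used.

\begin{lemma}\label{lexc}
Suppose that A\ref{A1} and A\ref{A2} hold and $\epsilon>0$. Then the set $\mathcal E$ of exceptional iterations satisfies $\sum_{k\in\mathcal E}1/k<\infty$ a.s. In particular, it a.s. has density zero.
\end{lemma}

\begin{proof}
Condition on the history before $\omega_k$ is drawn. Fix $\alpha\in A_k$ and $\ell\in\mathcal L$ satisfying the first inequality in \eqref{exc}, and put $\tau=\alpha\zeta_k/q_k>0$. On $[1,2]$, the derivative of $\omega\mapsto\ell(x_k-\omega\tau g_k)$ has absolute value at least
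$$\tau\big(k^{-1/8}-2L\bar GT/k\big)\ge\tau k^{-1/8}/2,$$
once $k$ exceeds a deterministic constant. So this function is monotone, and its absolute value is at most $2\tau k^{-7/8}$ only on an interval of length at most $8k^{-3/4}$. A union bound over $\alpha$ and $\ell$ gives
$$P(k\in\mathcal E)\le 8(m+1)M^2k^{-3/4}\sqrt{k+1}/\epsilon .$$
Hence $\sum_{k\in\mathcal E}1/k$ has finite expectation. The density statement follows from Kronecker's lemma.
\end{proof}

For $j\in J(x^*)$ put $p_j=\nabla\varphi_j(x^*)$, so that $\partial f(x^*)$ is the convex hull of these vectors. A difference $\ell$ of two pieces active at $x^*$ is \emph{transversal} if $p_j^T\nabla\ell(x^*)\ne0$ for all $j\in J(x^*)$. We call the problem \emph{regular} if
\begin{itemize}
\item[(R1)] zero lies in the relative interior of $\partial f(x^*)$;
\item[(R2)] for all $x,x'$ sufficiently close to $x^*$ with $j(x)\ne j(x')$, some transversal difference vanishes at a point of the segment $[x,x']$.
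\end{itemize}
Condition (R1) is strict complementarity. Both conditions hold for almost all hinge loss problems (Proposition \ref{pgen}). Put
$$\zeta_*=\min\{\bar\zeta,1/L\},\qquad G=\max\Big\{1,\max_{j\in J(x^*)}\|p_j\|\Big\}.$$
In what follows, $o_i$ denotes a quantity that does not depend on $k$ and tends to zero as $i\to\infty$. We can now state the first main result.

\begin{theorem}\label{tfreq}
Suppose that A\ref{A1} and A\ref{A2} hold, $\underline\zeta=0$ and $\epsilon>0$. Let $r=2$ if the problem is regular, and $r=2n+1$ otherwise. Then a.s. $x_k\to x^*$, the smooth iterations have lower density at least $1/r$, and
\begin{equation}\label{harm}
\sum_{i\le h<k,\ \zeta_h\ge\zeta_*}\frac1h\ \ge\ \frac1r\log\frac ki-o_i\qquad\text{for all }k\ge i.
\end{equation}
\end{theorem}

\begin{proof}
Fix a run with $\sum_{k\in\mathcal E}1/k<\infty$. Let $\bar x$ be its limit and put $\bar p_k=\nabla\varphi_{j_k}(\bar x)$.

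We first prove the following claim for all large $k\notin\mathcal E$. \emph{If $k<l\le k+2n$, the iterations $k,\dots,l$ are crossing, and $\ell\in\mathcal L$ vanishes at a point of $[x_l,x_{l+1}]$, then}
\begin{equation}\label{orth}
\bar p_k^T\nabla\ell(\bar x)=0 .
\end{equation}
Since $\underline\zeta=0$, Lemma \ref{ltwo} gives
$$t_{h+1}\le\frac{2C_2}{h+1}\lambda_h\le\frac{2C_2C}{k}\,t_h,\qquad k\le h\le l.$$
So the polygonal path from $x_{k+1}$ to $x_{l+1}$ has length $O(t_k/k)$. It contains a zero of $\ell$, and $\ell$ is Lipschitz near $\bar x$. Therefore
$$|\ell(z_{k+1})|=|\ell(x_{k+1})|\le t_kk^{-7/8}$$
for large $k$. As $k\notin\mathcal E$, it follows that $|g_k^T\nabla\ell(x_k)|<k^{-1/8}$. The number $\bar p_k^T\nabla\ell(\bar x)$ differs from $g_k^T\nabla\ell(x_k)$ by $o(1)$ and takes only finitely many values. Hence it is zero for large $k$, which proves the claim.

Now suppose that $k$ is large and that $k,\dots,k+2n$ are all crossing and not exceptional. For $l$ in this range, $\Delta_l=\bar p_l-\bar p_{l+1}$ is nonzero by A\ref{A1}. It is the gradient at $\bar x$ of $\varphi_{j_l}-\varphi_{j_{l+1}}$, which vanishes at a point of $[x_l,x_{l+1}]$. If $k\le h\le l-2$, we can apply \eqref{orth} at $h$ and at $h+1$, and subtraction gives $\Delta_h^T\Delta_l=0$. Thus
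$$\Delta_k,\ \Delta_{k+2},\ \dots,\ \Delta_{k+2n}$$
are $n+1$ nonzero orthogonal vectors in $\mathbb R^n$, which is impossible. We conclude that the following holds with $r=2n+1$:
\begin{equation}\label{block}
\begin{gathered}
\text{every sufficiently late block of $r$ consecutive iterations}\\
\text{contains a smooth or an exceptional iteration.}
\end{gathered}
\end{equation}

Property \eqref{block} and Lemma \ref{lexc} give the density bound. Moreover, $\zeta_h\ge\zeta_*$ whenever $h-1$ is smooth and large. Splitting $\{i-1,\dots,k-2\}$ into blocks of length $r$, we see that for large $i$ the left-hand side of \eqref{harm} is at least
$$\frac1r\log\frac ki-O(1/i)-\sum_{h\in\mathcal E,\ h\ge i-1}\frac1h .$$
So \eqref{block} implies \eqref{harm}. Since $t_h\ge\zeta_h/(\bar Gh)$, we get $\sum_ht_h=\infty$, and hence $\bar x=x^*$.

Finally, let the problem be regular. Suppose that $k\notin\mathcal E$ is large and that $k$ and $k+1$ are crossing. By (R2), a transversal $\ell$ vanishes at a point of $[x_{k+1},x_{k+2}]$. This contradicts \eqref{orth}, because $\bar x=x^*$. Hence \eqref{block} holds with $r=2$, and so do its consequences.
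\end{proof}

To pass to rates, we use the following property of a run, where $c>0$:
\begin{equation}\label{P}
\sum_{h=i}^{k-1}t_h\ge c\log\frac ki-o_i\qquad\text{for all }k\ge i .
\end{equation}
By Lemma \ref{lbasic}, it implies $x_k\to x^*$. Let $V$ be the span of $\{p_j:j\in J(x^*)\}$, and let $v_k$ be the orthogonal projection of $e_k$ onto $V$. Under (R1), the set $\partial f(x^*)$ contains a ball of $V$ with center zero and some radius $\rho>0$. The next two lemmas are proved in the Appendix, and they hold for any $\underline\zeta\ge0$ and $\epsilon\in[0,1]$.

\begin{lemma}\label{ltrack}
Suppose that \eqref{P} holds. Let $a_k\ge0$ and $\theta,H,\gamma>0$. If $a_{k+1}\le\max\{a_k-\theta t_k,Hk^{-\gamma}\}$ for large $k$, then $\limsup_kk^\gamma a_k\le H$.
\end{lemma}

\begin{lemma}\label{lnormal}
Suppose that A\ref{A1}, A\ref{A2}, (R1) and \eqref{P} hold. If $\|e_k\|^2=O(k^{-\gamma})$ with $0<\gamma\le1$, then $\|v_k\|=O(k^{-\gamma})$. If $L=\mu$, then $\limsup_kk\|v_k\|\le T(1+4G/\rho)$ without any condition on $\|e_k\|$.
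\end{lemma}

\begin{theorem}\label{trate}
Suppose that A\ref{A1} and A\ref{A2} hold, $\underline\zeta=0$ and $\epsilon>0$, and put
$$\gamma=\frac1G\min\Big\{\frac\mu L,\ \mu\bar\zeta\Big\}\in(0,1].$$
Then $\|x_k-x^*\|=O(k^{-\gamma/(2n+1)})$ a.s. If the problem is regular, then
$$f(x_k)-f^*=O(k^{-\gamma})\qquad\text{a.s.}$$
\end{theorem}

\begin{proof}
If \eqref{P} holds with $\mu c<1/2$, then iterating \eqref{fejer} with $1-2\mu t_h\le\exp(-2\mu t_h)$ gives
\begin{equation}\label{dist}
\|e_k\|^2=O\Big(k^{-2\mu c}\sum_{i=1}^ki^{2\mu c-2}\Big)=O(k^{-2\mu c}).
\end{equation}
By \eqref{harm}, property \eqref{P} holds with $c=\zeta_*/((2n+1)\bar G)$, and $\mu c\le1/3$. Hence $\sum_k\|e_k\|/k<\infty$. For large $k$ we have $q_k\le G+L\|e_k\|$, and thus $1/q_k\ge1/G-L\|e_k\|$. Using \eqref{harm} again, we obtain \eqref{P} with $c=\zeta_*/(rG)$, that is, with $\mu c=\gamma/r$. It also holds for every smaller $c$, so the first statement follows from \eqref{dist}.

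Let the problem be regular, so that we may take $\mu c=\gamma/2$. For large $k$,
\begin{equation}\label{gap}
f(x_k)-f^*\le p_{j_k}^Te_k+\frac L2\|e_k\|^2\le G\|v_k\|+\frac L2\|e_k\|^2 .
\end{equation}
If $\gamma<1$, both terms on the right are $O(k^{-\gamma})$ by \eqref{dist} and Lemma \ref{lnormal}. If $\gamma=1$, then $L=\mu$, and Lemma \ref{lnormal} gives $\|v_k\|=O(1/k)$. In this case $g_k=p_{j_k}+\mu e_k$, so
$$e_{k+1}-v_{k+1}=(1-\mu t_k)(e_k-v_k)$$
for large $k$. By \eqref{P}, $\|e_k-v_k\|=O(k^{-1/2})$, and \eqref{gap} completes the proof.
\end{proof}

We make two comments. First, the order $1/k$ cannot be improved for this method on a regular problem that is nondifferentiable at $x^*$. In that case (R2) implies that all $p_j$ are nonzero, so $\limsup_kk\|v_{k+1}-v_k\|>0$, while $f(x_k)-f^*\ge\rho\|v_k\|$. Second, the perturbation cannot be omitted from a statement that covers every starting point. The following example is given in the Appendix.

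\begin{proposition}\label{pstall}
For $\underline\zeta=\epsilon=0$, there is a regular problem in $\mathbb R^2$ satisfying A\ref{A1} and A\ref{A2}, and a run of Algorithm 1 that converges to a nonoptimal point.
\end{proposition}

\section{Hinge loss problems}\label{sec4}

The objective function of \eqref{hinge} is the maximum of the pieces
$$\varphi_S(x)=\frac\mu2\|x\|^2+\frac1N\sum_{i\in S}(1-w_i^Tx),\qquad S\subseteq\{1,\dots,N\}.$$
We list them by increasing $|S|$ and delete repetitions. The piece selected at $x$ then corresponds to $S=\{i:w_i^Tx<1\}$, which gives the usual subgradient. (The experiments in \cite{ansps} use a descent subgradient, which can differ from this one only at points of nondifferentiability.) Differences of pieces are affine, so two pieces with the same value and gradient at a point coincide. Thus A\ref{A1} holds with $L=\mu$, and all four spectral rules are allowed. If $\|x\|^2=2/\mu$ and $g\in\partial f(x)$, then $g^Tx\ge\mu\|x\|^2-1>0$, so A\ref{A2} holds as well.

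Put $I=\{i:w_i^Tx^*=1\}$ and $S=\{i:w_i^Tx^*<1\}$. Let $W$ be the matrix with columns $w_i$, $i\in I$, and suppose that $\Gamma=W^TW$ is nonsingular. The optimality condition is
\begin{equation}\label{kkt}
N\mu x^*=W\beta+\sum_{l\in S}w_l,\qquad
\beta=\Gamma^{-1}\Big(N\mu\mathbf 1-W^T\sum_{l\in S}w_l\Big)\in[0,1]^I,
\end{equation}
and
\begin{equation}\label{subd}
\partial f(x^*)=\{N^{-1}W(\beta-\sigma):\sigma\in[0,1]^I\}.
\end{equation}
So (R1) holds if $\beta\in(0,1)^I$, and $G=1$ if $\sum_{i\in I}\|w_i\|\le N$. If the selected piece changes along a segment near $x^*$, then $1-w_i^Tx=N(\varphi_{S\cup\{i\}}-\varphi_S)(x)$ vanishes at a point of that segment for some $i\in I$. Hence (R2) holds if
\begin{equation}\label{trans}
\big(\Gamma(\sigma-\beta)\big)_i\ne0\qquad\text{for all }i\in I,\ \sigma\in\{0,1\}^I .
\end{equation}

\begin{proposition}\label{pgen}
For every $\mu>0$ and Lebesgue almost all $(w_1,\dots,w_N)$, problem \eqref{hinge} is regular and $|I|\le n$.
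\end{proposition}

The proof is in the Appendix. If $|I|\le n$ and $\|w_i\|\le\max\{1,N/n\}$ for all $i$, then $G=1$. Theorem \ref{trate} therefore gives the following result.

\begin{theorem}\label{thinge}
Let $\underline\zeta=0$, $\epsilon>0$ and $\mu\ge1/\bar\zeta$. For almost all data with $\|w_i\|\le\max\{1,N/n\}$, every starting point, every line search and each of the four spectral rules, Algorithm 1 applied to \eqref{hinge} satisfies a.s.
$$f(x_k)-f^*=O(1/k).$$
Moreover, a.s. $\zeta_k=1/\mu$ on a set of iterations of lower density at least $1/2$.
\end{theorem}

We now show that a positive safeguard can destroy both conclusions.

\begin{theorem}\label{tslow}
Fix $\mu>0$, $C_2\ge1$, $0<\underline\zeta\le\bar\zeta$ and $\nu>0$. There are $N$, $n=N+1$ and a nonempty open set of data for which problem \eqref{hinge} is regular with $G=1$, and the following holds for every line search and each of the four spectral rules.
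\begin{itemize}
\item[(a)] In every run, with any $x_0$ and any $\epsilon\in[0,1]$, the set $\{k:\zeta_k\ne\underline\zeta\}$ has upper density at most $\nu$.
\item[(b)] If $x_0\notin\operatorname{span}\{w_1,\dots,w_N\}$ and $\mu t_k\ne1$ for all $k$, then
$$f(x_k)-f^*\ge k^{-2C_2\mu\underline\zeta-\nu}\qquad\text{for large }k.$$
\item[(c)] If $\underline\zeta$ is replaced by zero and $\epsilon>0$, then a.s. the lower and upper densities of the smooth iterations lie in $[1/2,1/2+\nu]$, and $f(x_k)-f^*=O(k^{-\min\{1,\mu\bar\zeta\}})$.
\end{itemize}
\end{theorem}

The first condition in (b) holds for almost every $x_0$, since $n>N$. The second holds a.s. if $\epsilon>0$, and it holds in every run if $\epsilon=0$ and $\mu\bar\zeta<1$.

The construction uses $d+1$ data points on the margin. One of them is dominant and keeps the iterates oscillating. The other $d$ are nearly parallel to it and have equally spaced multipliers. These multipliers force their kinks to spread over the range of the oscillation, so a step of order $1/k$ can rarely avoid all of them. The next proposition makes this precise.

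\begin{proposition}\label{pcomb}
For all $\mu>0$ and all integers $d\ge2$ there are $N$, $n=N+1$ and a nonempty open set of data for which problem \eqref{hinge} is regular with $G=1$, and every run with property \eqref{P} satisfies
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K,\ k\text{ smooth}}\Big(\frac{kt_k}T\Big)^2\le\frac{13}d .$$
\end{proposition}

\begin{proof}
\emph{The data.} We index the data by $0,\dots,N-1$. Put $\kappa=1/(d+1)$, and define in $\mathbb R^{d+1}$
\begin{gather*}
b=(4d,1,\dots,1)^T,\qquad \beta^\circ=(\tfrac12,\,1-\kappa,\,1-2\kappa,\,\dots,\,1-d\kappa)^T,\\
\Gamma_\circ=bb^T+\kappa\operatorname{diag}(0,1,\dots,1).
\end{gather*}
The matrix $\Gamma_\circ$ is positive definite, and $\mathbf 1^T\beta^\circ=(d+1)/2$. Put $\Lambda=2\mu\mathbf 1^T\Gamma_\circ^{-1}\mathbf 1$. Take an integer $N$ larger than both $d+1$ and $\sum_i(\Lambda(\Gamma_\circ)_{ii})^{1/2}$. Choose $W=[w_0,\dots,w_d]$ with $W^TW=\Lambda\Gamma_\circ$, and put
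$$x^\circ=W(W^TW)^{-1}\mathbf 1,\qquad w_l=\frac{N\mu x^\circ-W\beta^\circ}{N-d-1}\quad(d<l<N).$$
Then $W^Tx^\circ=\mathbf 1$, $\mu\|x^\circ\|^2=1/2$, and $w_l^Tx^\circ=1/2$ for $l>d$. Thus \eqref{kkt} holds with $x^*=x^\circ$, $\beta=\beta^\circ$, $I=\{0,\dots,d\}$ and $S=\{d+1,\dots,N-1\}$.

For nearby data, the formulas in \eqref{kkt} define $\beta$ and $x^*$ continuously. They still give the solution, with the same $I$ and $S$, with $\beta\in(0,1)^I$ and with $G=1$. By \eqref{subd}, $V$ is the range of $W$, and one radius $\rho$ serves for all data in a small neighborhood. We fix $B$ such that $N\|W\|(1+4/\rho)/\Lambda<B$ throughout this neighborhood.

For $\sigma\in\{0,1\}^I$ put $\psi(\sigma)=b^T(\sigma-\beta^\circ)$. Then
\begin{equation}\label{psi}
\psi(\sigma)\in[d,3d]\ \text{ if }\sigma_0=1,\qquad\psi(\sigma)\in[-3d,-d]\ \text{ if }\sigma_0=0 .
\end{equation}
The components of $\Gamma_\circ(\sigma-\beta^\circ)$ are $4d\,\psi(\sigma)$ for $i=0$ and $\psi(\sigma)+\kappa(\sigma_i-1+i\kappa)$ for $i\ge1$. Each has absolute value at least one. Let $\eta\in(0,1)$ be a number to be chosen below in terms of $d$ and $B$ only. We shrink the neighborhood so that
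\begin{equation}\label{eta}
\|\Lambda^{-1}\Gamma(\sigma-\beta)-\Gamma_\circ(\sigma-\beta^\circ)\|\le\eta\qquad\text{for all }\sigma\in\{0,1\}^I.
\end{equation}
Then \eqref{trans} holds and the problem is regular. In particular, no active piece has zero gradient at $x^*$, so no run stops there.

\emph{The residuals.} Consider a run satisfying \eqref{P}, so that $x_k\to x^*$. Put
$$\xi_k=\frac N\Lambda(\mathbf 1-W^Tx_k)=-\frac N\Lambda W^Tv_k .$$
Let $\sigma_{k,i}=1$ if $\xi_{k,i}>0$, and $\sigma_{k,i}=0$ otherwise. For large $k$ we have $g_k=\mu e_k-N^{-1}W(\sigma_k-\beta)$, and hence
\begin{equation}\label{res}
\xi_{k+1}=(1-\mu t_k)\xi_k-t_k\Lambda^{-1}\Gamma(\sigma_k-\beta).
\end{equation}
Put $R_k=k\xi_k/T$ and $\tau_k=kt_k/T\in(0,1]$. By Lemma \ref{lnormal}, $\|R_k\|\le B$ for large $k$.

The component with index $0$ satisfies a sharper bound. Let $a_k=|\xi_{k,0}|/(4d)$. By \eqref{psi}--\eqref{res}, $a_{k+1}=|(1-\mu t_k)a_k-t_k\hat\psi_k|$ for some $\hat\psi_k\in[1,4d]$. Therefore $a_{k+1}\le\max\{a_k-t_k,4dT/k\}$ for large $k$, and Lemma \ref{ltrack} yields
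\begin{equation}\label{master}
|R_{k,0}|/(4d)<5d\qquad\text{for large }k.
\end{equation}

Define $Y_k\in\mathbb R^{d+2}$ by
$$Y_{k,0}=\frac{R_{k,0}}{4d}+5d,\qquad Y_{k,i}=R_{k,i}\quad(1\le i\le d),\qquad Y_{k,d+1}=\frac{R_{k,0}}{4d}-5d .$$
Let $\chi_{k,i}=1$ if $Y_{k,i}>0$, and $\chi_{k,i}=0$ otherwise. Then $\chi_{k,i}=\sigma_{k,i}$ for $1\le i\le d$, while \eqref{master} gives $\chi_{k,0}=1$ and $\chi_{k,d+1}=0$. Since $R_k$ is bounded, \eqref{res} implies
$$R_{k+1}=R_k-\tau_k\Lambda^{-1}\Gamma(\sigma_k-\beta)+O(1/k).$$
Thus, for large $k$ and all $i=0,\dots,d+1$,
\begin{equation}\label{Y}
Y_{k+1,i}=Y_{k,i}-\tau_k\psi(\sigma_k)-\kappa\tau_k(\chi_{k,i}-1+i\kappa)+\eta_{k,i},\qquad|\eta_{k,i}|\le2\eta .
\end{equation}

\emph{The gaps between the kinks.} For $i=0,\dots,d$ put $D_{k,i}=Y_{k,i}-Y_{k,i+1}$, and let
$$\Phi_k=\sum_{i=0}^dD_{k,i}^2,\qquad Q_k=\sum_{i=0}^dD_{k,i}(\chi_{k,i}-\chi_{k,i+1}).$$
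We have $\sum_iD_{k,i}=10d$, and every term of $Q_k$ is nonnegative. By \eqref{Y},
$$D_{k+1,i}=D_{k,i}-\kappa\tau_k(\chi_{k,i}-\chi_{k,i+1}-\kappa)+\eta_{k,i}-\eta_{k,i+1}.$$
Squaring and summing, we obtain
\begin{equation}\label{Phi}
\begin{aligned}
\Phi_{k+1}-\Phi_k&\le-2\kappa\tau_k(Q_k-10d\kappa)+4(d+1)\kappa^2+C'\eta\\
&\le2\kappa(12-\tau_kQ_k)+C'\eta,
\end{aligned}
\end{equation}
where $C'$ depends only on $d$ and $B$.

Now let $k$ be smooth and large, so that $\chi_{k+1}=\chi_k$. Choose $i$ with $\chi_{k,i}=1$ and $\chi_{k,i+1}=0$. If $\psi(\sigma_k)\ge d$, then \eqref{Y} gives
$$0<Y_{k+1,i}\le Y_{k,i}-d\tau_k+2\eta,\qquad\text{while }Y_{k,i+1}\le0.$$
If $\psi(\sigma_k)\le-d$, then
$$0\ge Y_{k+1,i+1}\ge Y_{k,i+1}+d\tau_k-2\eta,\qquad\text{while }Y_{k,i}>0.$$
In both cases $Q_k\ge D_{k,i}\ge d\tau_k-2\eta$.

Choose $\eta$ such that $(C'+4\kappa)\eta\le2\kappa$. By \eqref{Phi}, for large $k$ the increment $\Phi_{k+1}-\Phi_k$ is at most $2\kappa(13-d\tau_k^2)$ if $k$ is smooth, and at most $26\kappa$ otherwise. Summing over $k$ and using $\Phi_k\ge0$ completes the proof.
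\end{proof}

\begin{proof}[Proof of Theorem \ref{tslow}]
Put $\nu'=\nu/(1+\mu T)$ and $\zeta'=\min\{\underline\zeta,1/\mu\}$. We apply Proposition \ref{pcomb} with $d\ge13(2T/\zeta')^2/\nu'$. Every run with a positive safeguard satisfies \eqref{P}, because $t_k\ge\underline\zeta/(\bar Gk)$ for $k\ge k_0$. The runs in (c) satisfy \eqref{P} a.s. by Theorem \ref{tfreq}. In both cases $q_k\le2$ for large $k$, since $G=1$. Hence $kt_k/T\ge\zeta_k/(2T)$, and
\begin{equation}\label{rare}
\{k:\ k\text{ is smooth and }\zeta_k\ge\zeta'\}\ \text{ has upper density at most }\nu' .
\end{equation}

(a) Here $\zeta_k\ge\zeta'$ for all $k$, so \eqref{rare} covers all smooth iterations. If $k$ is crossing and large, then $\lambda_k\le CT/k<\underline\zeta$ by Lemma \ref{ltwo}, and therefore $\zeta_{k+1}=\underline\zeta$. This proves (a), even with $\nu'$ in place of $\nu$.

(b) Let $u_k$ be the component of $x_k$ orthogonal to all the data. For any sample, the corresponding component of $g_k$ is $\mu u_k$, and $P_\Omega$ multiplies its argument by a positive number. Thus $u_k\ne0$ for all $k$, and $u_{k+1}=(1-\mu t_k)u_k$ for large $k$. Since $\omega_k\to1$, the proof of (a) and summation by parts give
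$$\sum_{h<k}t_h\le\big(C_2\underline\zeta+C_2\bar\zeta\nu'+o(1)\big)\log k .$$
We also have $\sum_ht_h^2<\infty$, and $x^*$ lies in the span of the data. Consequently,
$$f(x_k)-f^*\ge\frac\mu2\|u_k\|^2\ge k^{-2C_2\mu\underline\zeta-\mu T\nu'-o(1)},$$
and $\mu T\nu'<\nu$.

(c) The lower density and the rate follow from Theorems \ref{tfreq} and \ref{trate}. If $k-1$ and $k$ are both smooth and large, then $k$ belongs to the set in \eqref{rare}. Every other late smooth iteration is preceded by a crossing one. Hence the number $n_K$ of smooth iterations up to $K$ satisfies $n_K\le(K-n_K)+\nu'K+o(K)$, which gives the upper bound.
\end{proof}

As an illustration, take the parameters $C_2=100$, $\underline\zeta=10^{-4}$ and $\bar\zeta=10^4$ of \cite{ansps}, and let $\mu=9\cdot10^{-5}$. On an open set of data and from almost every starting point, the error of AN-SPS with $\epsilon=0$ is eventually at least $k^{-0.000002}$. The same bound holds a.s. for $\epsilon>0$. If we keep $\epsilon>0$ and only change $\underline\zeta$ to zero, the error on the same problems becomes $O(k^{-0.9})$. For the value $\mu=20$ used in \cite{ansps} and $\epsilon>0$, the corresponding exponents are $0.4+\nu$ and $1$.

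For the nonspectral choice $\zeta_k\equiv1$, the argument in (b) gives the lower bound $k^{-2C_2\mu-o(1)}$ for any data, under the same two conditions. So, when $2C_2\mu<1$, the rate in Theorem \ref{thinge} is due to the spectral coefficient.

\section{Conclusions}\label{sec5}

The collapse of the BB quotient at a kink is what lets a spectral subgradient method measure curvature. With a zero lower safeguard and a vanishing perturbation, such measurements occur in at least half of the iterations on regular problems. This fraction is sharp, and it suffices for the rate $O(1/k)$ on almost all normalized hinge loss problems. With any positive safeguard, the measurements can be arbitrarily rare on an open set of problems.

The results are asymptotic, with constants that depend on the run, and we report no experiments. The problems in Theorem \ref{tslow} have very many points on the margin, and we have not tried to minimize their number. We have not treated constraints that are active at the solution, or the rules BB1 and ABBmin when $L>\mu$. It also remains open whether a generic choice of the data and the starting point can replace the random perturbation.

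\section{Appendix}\label{sec6}

\begin{proof}[Proof of Lemma \ref{lbasic}]
For $k>TN$, \eqref{T} gives $\|s_k\|<1/N$. So the sample grows at every such iteration until it is full, and we may take $k_0=\lceil TN\rceil+N+1$. Since $0\in\partial f(x^*)$, strong convexity gives $g_k^Te_k\ge\mu\|e_k\|^2$ for $k\ge k_0$. Together with \eqref{T} and the nonexpansivity of $P_\Omega$, this proves \eqref{fejer}. All steps have length at most $2\bar\zeta$, so $\|e_{k_0}\|$ has a deterministic bound. By \eqref{fejer}, so do all later iterates and their subgradients.

Inequality \eqref{fejer} also shows that $\|e_k\|$ converges and that $\sum_kt_k\|e_k\|^2<\infty$. If $\sum_kt_k=\infty$, the limit must be zero. Otherwise $\sum_k\|s_k\|<\infty$, and the iterates again converge.

By continuity, $j_k\in J(\bar x)$ for large $k$. For each $j\in J(\bar x)$, Assumption A\ref{A2} provides $\tau^j>0$ with $\bar x-\tau^j\nabla\varphi_j(\bar x)\in\operatorname{int}\Omega$. Hence, for large $k$, we have $x_k-\tau^{j_k}g_k\in\Omega$ and $t_k\le\tau^{j_k}$. Convexity of $\Omega$ gives $z_{k+1}\in\Omega$.
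\end{proof}

\begin{proof}[Proof of Lemma \ref{ltrack}]
The inequality $a_{i+1}\le Hi^{-\gamma}$ holds for infinitely many $i$, since otherwise $\sum_kt_k=\infty$ would give $a_k\to-\infty$. Let $i=i(k)$ be the largest such index below $k$. Then $i\to\infty$ as $k\to\infty$, and
$$0\le a_k\le Hi^{-\gamma}-\theta\sum_{h=i+1}^{k-1}t_h$$
for large $k$. By \eqref{P}, this forces $k/i\to1$. It remains to note that $k^\gamma a_k\le H(k/i)^\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lnormal}]
For large $k$ and every $j\in J(x^*)$,
$$p_j^Te_k+\frac\mu2\|e_k\|^2\le f(x_k)-f^*\le p_{j_k}^Te_k+\frac L2\|e_k\|^2 .$$
Maximizing over $j$ gives $p_{j_k}^Tv_k\ge\rho\|v_k\|-\frac{L-\mu}2\|e_k\|^2$. For large $k$ we also have $\|g_k-p_{j_k}\|\le\rho/2$, $\|g_k\|\le2G$ and $x_{k+1}=z_{k+1}$. Put $\delta_k=(L-\mu)\|e_k\|^2+2GT/k$. By \eqref{T},
$$\|v_{k+1}\|^2\le\|v_k\|^2-2t_kg_k^Tv_k+t_k^2\|g_k\|^2\le\|v_k\|^2-t_k(\rho\|v_k\|-\delta_k).$$
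If $\|v_k\|\ge2\delta_k/\rho$, this implies $\|v_{k+1}\|\le\|v_k\|-\rho t_k/4$. Otherwise $\|v_{k+1}\|\le2\delta_k/\rho+T/k$. Both statements now follow from Lemma \ref{ltrack}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pstall}]
Write $x=(u,v)$, and let $N=1$, $\Omega=\mathbb R^2$ and $f(x)=\frac12\|x\|^2+\frac12|v|$. The active gradients at $x^*=0$ are $\pm(0,\frac12)^T$, so the problem is regular. We use BB2 with $\alpha_k=1/k$ for $k\ge1$, $\zeta_0=0.01$, $u_0=0.01$ and $|v_0|\le0.04$.

Consider first the auxiliary recursion in which the subgradient at $x_k$ is replaced by $g_k=x_k+(-1)^k(0,\frac12)^T$. As long as $\|x_k\|\le0.1$ and $t_k\le0.01$, we have $q_k=1$, $\|s_k\|\le0.6t_k$, $s_k^Ty_k>0$ and $\|y_k\|\ge0.994$. Hence $t_{k+1}\le\|s_k\|/\|y_k\|\le0.61t_k$. By induction, these bounds hold for all $k$, and the whole path has length less than $0.02$.

The convergence is uniform in $v_0$, so $\lim_kv_k$ depends continuously on $v_0$. It has opposite signs at $v_0=\pm0.04$, and therefore vanishes for some $v_0$. The difference $v_k-v_{k+1}$ has sign $(-1)^k$ and absolute value in $[0.4t_k,0.6t_k]$, so these absolute values decrease strictly. For the chosen $v_0$, it follows that $v_k=\sum_{h\ge k}(v_h-v_{h+1})$ has sign $(-1)^k$. Thus $g_k=\nabla f(x_k)$, and the auxiliary recursion is a run of Algorithm 1. However, $u_k\to u_0\prod_k(1-t_k)\ne0$.
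\end{proof}

\begin{proof}[Proof of Proposition \ref{pgen}]
Outside a null set of data, no $n+1$ of the equations $w_i^Tx=1$ have a common solution, and any $n$ or fewer of the $w_i$ are linearly independent. Then $|I|\le n$ and $\Gamma$ is nonsingular. If $I$ is empty, regularity is immediate.

Fix disjoint index sets $I$ and $S$ with $1\le|I|\le n$, and regard $\beta$ in \eqref{kkt} as a rational function of the data. Consider data with $w_l=0$ for $l\in S$ and with orthogonal columns of $W$ of common length $s$. For these data,
$$\beta_i=N\mu/s^2,\qquad(\Gamma(\sigma-\beta))_i=s^2\sigma_i-N\mu .$$
So none of the rational functions $\beta_i$, $1-\beta_i$ and $(\Gamma(\sigma-\beta))_i$ vanishes identically, and each vanishes only on a null set. There are finitely many choices of $I$, $S$, $i$ and $\sigma$. Hence, for almost all data, $\beta\in(0,1)^I$ and \eqref{trans} holds.
\end{proof}

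\end{document}
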